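# The addition formula and depth separation for neural networks

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Daniely's depth separation theorem [2] in the stronger form due to de la Salle [5], with unrestricted weights and any measurable activation. We test the network against spherical harmonics that vanish at its weight directions, and apply Bessel's inequality. No operator theory or representation theory is needed, and the one fact we use about spherical harmonics is proved from scratch.

## 1. The theorem of Daniely and de la Salle

Fix $d\ge2$ and $r\ge1$, and let $S$ be the unit sphere of $\mathbf R^d$, with its uniform probability measure $dx$. All functions are real-valued and measurable. A *depth 2 network of width $r$* on $S\times S$, with activation $\sigma\colon\mathbf R\to\mathbf R$, is a function

$$G(x,y)=c+\sum_{j=1}^r\lambda_j\,\sigma\big(\langle a_j,x\rangle+\langle b_j,y\rangle+c_j\big),\qquad a_j,b_j\in\mathbf R^d,\quad c,c_j,\lambda_j\in\mathbf R.$$

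Let $\mu_d$ be the law of a coordinate of a uniform point of $S$. Its density on $[-1,1]$ is proportional to $(1-t^2)^{(d-3)/2}$. For $f\in L_2(\mu_d)$ put

$$A_{d,n}(f)=\min\{\|f-p\|_{L_2(\mu_d)} : p\text{ a polynomial of degree}<n\},$$

so that $A_{d,0}(f)=\|f\|_{L_2(\mu_d)}$. Finally, put $N_{d,0}=1$ and, for $n\ge1$,

$$N_{d,n}=\frac{(2n+d-2)(n+d-3)!}{n!\,(d-2)!}=\binom{n+d-2}{d-2}+\binom{n+d-3}{d-2}.$$

This sequence is nondecreasing in $n$.

**Theorem 1.1** (Daniely, de la Salle). *Let $f\in L_2(\mu_d)$ and $F(x,y)=f(\langle x,y\rangle)$. Every depth 2 network $G$ of width $r$, with measurable activation, satisfies*

$$\|F-G\|_{L_2(S\times S)}\ \ge\ \sqrt{\sum_{N_{d,n}\ge r}\big(A_{d,n}(f)^2-A_{d,n+1}(f)^2\big)\Big(1-\frac r{N_{d,n}}\Big)}\ \ge\ \sup_{N_{d,n}\ge r}A_{d,n}(f)\sqrt{1-\frac r{N_{d,n}}}.$$

An empty sum or supremum is read as $0$. We start with two observations.

- Write $a_j=|a_j|u_j$ with $u_j\in S$, choosing $u_j$ arbitrarily if $a_j=0$, and absorb $c$ in the first neuron. Then
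$$G(x,y)=\sum_{j=1}^r g_{j,y}(\langle x,u_j\rangle),\tag{1}$$
where the directions $u_j$ do not depend on $y$. This is the only feature of $G$ that we use.
- For each $u\in S$, the variable $\langle x,u\rangle$ has law $\mu_d$. Hence $g\mapsto g(\langle x,u\rangle)$ and $g\mapsto g(\langle x,y\rangle)$ are isometries from $L_2(\mu_d)$ into $L_2(S)$ and $L_2(S\times S)$ respectively.

Both $F$ and $G$ will be handled by a single identity, the classical addition formula. It is proved in §2.1.

**Proposition 1.2.** *There are mutually orthogonal spaces $\mathcal H_n\subset L_2(S)$, $n\ge0$, of polynomial functions, with $\dim\mathcal H_n=N_{d,n}$, and one-variable polynomials $q_n$ of degree at most $n$, such that every orthonormal basis $(\varphi_{n,k})_k$ of $\mathcal H_n$ satisfies*

$$q_n(\langle x,y\rangle)=\sum_{k=1}^{N_{d,n}}\varphi_{n,k}(x)\varphi_{n,k}(y)\qquad\text{for all }x,y\in S.\tag{2}$$

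### 1.1. Proof of the theorem

Vanishing at $u_1,\dots,u_r$ defines a subspace of codimension at most $r$ in $\mathcal H_n$. We can therefore choose the orthonormal bases so that

$$\varphi_{n,k}(u_1)=\dots=\varphi_{n,k}(u_r)=0\qquad\text{whenever }k>r.\tag{3}$$

The functions $\Phi_{n,k}(x,y)=\varphi_{n,k}(x)\varphi_{n,k}(y)$ are orthonormal in $L_2(S\times S)$. We compute the coefficients of $F$ and $G$ along them.

**The coefficients of $F$.** By (2), the $q_n$ are orthogonal in $L_2(\mu_d)$, with $\|q_n\|^2=N_{d,n}>0$. So $q_0,\dots,q_{n-1}$ span the polynomials of degree $<n$, and by Weierstrass's theorem $(q_n)_{n\ge0}$ is an orthogonal basis of $L_2(\mu_d)$. Write $f=\sum_n\alpha_nq_n$. Then

$$F=\sum_{n,k}\alpha_n\Phi_{n,k}\qquad\text{and}\qquad A_{d,n}(f)^2=\sum_{m\ge n}\alpha_m^2N_{d,m}.\tag{4}$$

**The coefficients of $G$.** We may assume that $G\in L_2(S\times S)$ and that, for almost every $y$, the $g_{j,y}$ in (1) belong to $L_2(\mu_d)$. This is automatic when $\sigma$ is locally bounded, and §2.2 justifies it for every other measurable $\sigma$.

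Let $k>r$. By (2) and (3), for all $m$ and $j$,

$$\int_S q_m(\langle x,u_j\rangle)\,\varphi_{n,k}(x)\,dx=\delta_{mn}\,\varphi_{n,k}(u_j)=0.$$

Since the $q_m$ form a basis, $\varphi_{n,k}$ is orthogonal to $g(\langle\cdot,u_j\rangle)$ for every $g\in L_2(\mu_d)$. By (1), it is orthogonal to $G(\cdot,y)$ for almost every $y$. Multiplying by $\varphi_{n,k}(y)$ and integrating in $y$ gives $G\perp\Phi_{n,k}$.

**Conclusion.** For $r<k\le N_{d,n}$, the coefficient of $F-G$ along $\Phi_{n,k}$ is thus $\alpha_n$. Bessel's inequality gives

$$\|F-G\|^2\ \ge\ \sum_{N_{d,n}\ge r}\alpha_n^2\,(N_{d,n}-r)=\sum_{N_{d,n}\ge r}\alpha_n^2N_{d,n}\Big(1-\frac r{N_{d,n}}\Big).$$

By (4), this is the first inequality of the theorem. For the second, fix $m$ with $N_{d,m}\ge r$. Since $N_{d,n}$ is nondecreasing, the terms with $n\ge m$ add up to at least $A_{d,m}(f)^2(1-r/N_{d,m})$. ∎

*Remark 1.3.* Our $A_{d,n}$ is Daniely's, and is the one required by formula (4) of [5]. The definition printed in [5] has "max", a misprint for "min", and allows degree $\le n$. That version of the theorem follows as well. Its sum is $\sum_{N_{d,n}\ge r}\alpha_{n+1}^2N_{d,n+1}(1-r/N_{d,n})$, which is at most ours because $N_{d,n}\le N_{d,n+1}$. Its second inequality is obtained exactly as above.

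### 1.2. Relation to earlier proofs

Daniely [2] quotes the theory of Legendre polynomials and bounds the correlation of $F$ with each neuron, so his estimate depends on the size of the weights. The only earlier proof of Theorem 1.1 that we know is de la Salle's [5]. The principle that a neuron costs one dimension in each degree is his, and the choice (3) is an explicit counterpart of the choice of basis in his Lemma 1.4.

He implements that principle by turning $F$ and $G$ into Hilbert–Schmidt operators. The first is diagonalized by Schur's lemma, and the second is subjected to a rank bound in each degree. These steps rest on the irreducibility of the spaces of harmonics and the uniqueness of their $\mathrm{SO}(d-1)$-invariant vectors. Those facts are in turn derived from Haar averaging, the surjectivity of the Laplacian, and the decomposition of polynomials into harmonic pieces.

None of these ingredients occurs here, either in §1.1 or in the proof of Proposition 1.2. Nor do we need the $\mathcal H_n$ to span $L_2(S)$. Identity (2) expands $F$, and the same identity at $y=u_j$ eliminates $G$.

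Polynomials vanishing on a set of directions are the classical obstruction to the density of ridge functions in $\mathbf R^d$; see Vostrecov and Kreines [6] and Lin and Pinkus [4]. Related dimension and spectral bounds for approximation by $r$ fixed features appear in [3, 7]. They do not apply directly to (1), since the functions $G(\cdot,y)$ may span a space of infinite dimension. Zhu and Ren [8] use a rank argument to obtain a separation without weight bounds on the cube.

## 2. Two elementary facts on the sphere

### 2.1. Proof of Proposition 1.2

The statement, and the use of an invariant kernel to prove it, are standard; see [1, Chapter 1]. The proof is short because we never need to know that the elements of $\mathcal H_n$ are harmonic.

Let $E_n\subset L_2(S)$ consist of the restrictions to $S$ of the polynomials of degree at most $n$, with $E_{-1}=\{0\}$. Define $\mathcal H_n$ to be the orthogonal complement of $E_{n-1}$ in $E_n$. These spaces are mutually orthogonal by construction.

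**Step 1: the dimension.** Write $x=(x',x_d)$. Replacing $x_d^2$ by $1-|x'|^2$ puts each element of $E_n$ in the form

$$a(x')+x_d\,b(x'),\qquad \deg a\le n,\quad\deg b\le n-1.$$

This form is unique, since the values at $(x',\pm\sqrt{1-|x'|^2})$ determine $a$ and $b$ on the open unit ball of $\mathbf R^{d-1}$. Hence $\dim E_n-\dim E_{n-1}$ is the number of monomials of degree $n$ or $n-1$ in $d-1$ variables, which is $N_{d,n}$.

**Step 2: the identity.** Let $K(x,y)$ be the right-hand side of (2). It does not depend on the orthonormal basis, because two such bases differ by an orthogonal matrix. For $U\in\mathrm O(d)$, the isometry $\varphi\mapsto\varphi\circ U$ preserves $E_n$ and $E_{n-1}$, so it takes one orthonormal basis of $\mathcal H_n$ to another. Thus $K(Ux,Uy)=K(x,y)$.

Let $P$ be a polynomial of degree at most $n$ that agrees with $K(\cdot,e_1)$ on $S$. Given $x,y\in S$, put $t=\langle x,y\rangle$ and $s=\sqrt{1-t^2}$. For either sign, some orthogonal map sends the pair $(x,y)$ to $(te_1\pm se_2,e_1)$. Therefore

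$$K(x,y)=\tfrac12\big(P(te_1+se_2)+P(te_1-se_2)\big).$$

The odd powers of $s$ cancel. Substituting $s^2=1-t^2$ leaves a polynomial $q_n(t)$ of degree at most $n$. ∎

### 2.2. Activations that are not locally bounded

For locally bounded $\sigma$, the proof of Theorem 1.1 is already complete. For general $\sigma$, a square-integrable network might be a sum of neurons that are not square-integrable. This possibility is excluded by convention in [2] and is not discussed in [5]. The following lemma shows that it is harmless.

**Lemma 2.1.** *Let $d\ge3$ and $u_1,\dots,u_r\in S$. Suppose that $h=\sum_{j=1}^r g_j(\langle\cdot,u_j\rangle)$ belongs to $L_2(S)$, where the $g_j\colon[-1,1]\to\mathbf R$ are measurable. Then $h$ has such a representation, with the same directions, in which every $g_j$ belongs to $L_2(\mu_d)$.*

*Proof.* After merging terms, we may assume that $u_i\ne\pm u_j$ for $i\neq j$. Put $h_j=g_j(\langle\cdot,u_j\rangle)$. A uniform point of $S$ can be written $x=tu_1+\sqrt{1-t^2}\,z$, where $t$ has law $\mu_d$ and $z$ is an independent uniform unit vector of $u_1^\perp$.

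Fix $0<\tau<1$, and condition on a value of $t$ with $|t|\le\tau$. For $j\ne1$,

$$\langle x,u_j\rangle=s_jt+\sqrt{(1-s_j^2)(1-t^2)}\;\xi_j,\qquad s_j=\langle u_1,u_j\rangle,$$

where $\xi_j$ has the absolutely continuous law $\mu_{d-1}$. The coefficient of $\xi_j$ is bounded away from zero for $|t|\le\tau$, and the Lebesgue measure of $\{|g_j|>M\}$ tends to $0$ as $M\to\infty$. So the conditional probability that $|h_j(x)|>M$ tends to $0$, uniformly in $|t|\le\tau$.

Choose $M$ so that, for each such $t$, the event $\{|h_j(x)|\le M\text{ for all }j\ne1\}$ has conditional probability at least $1/2$. On this event $g_1(t)^2\le2h(x)^2+2r^2M^2$. Averaging over it gives

$$g_1(t)^2\le4\int h\big(tu_1+\sqrt{1-t^2}\,z\big)^2\,dz+2r^2M^2.$$

Integrate over $|t|\le\tau$ against $\mu_d$. As $\tau$ is arbitrary, $h_1$ is square-integrable outside every neighbourhood of $\{\pm u_1\}$. Likewise, each $h_j$ is square-integrable outside every neighbourhood of $\{\pm u_j\}$. But then $h_j=h-\sum_{i\ne j}h_i$ is also square-integrable near $\pm u_j$. Hence $h_j\in L_2(S)$, that is, $g_j\in L_2(\mu_d)$. ∎

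We can now justify the reduction made in §1.1. If $G\notin L_2(S\times S)$, then $\|F-G\|=\infty$ and the lower bound is trivial. Otherwise $G(\cdot,y)\in L_2(S)$ for almost every $y$, and for $d\ge3$ we apply Lemma 2.1 to each of these functions. If $d=2$ and $r=1$, the sum (1) has a single term, which is then square-integrable. If $d=2$ and $r\ge2$, both bounds in the theorem are $0$, because $N_{2,n}\le2$.
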